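# Prox-Regularity beyond Symmetric Matrices: the Spectral Abscissa and the Set of Stable Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** On symmetric matrices, prox-regularity passes from a permutation invariant function or set to its spectral counterpart. We examine what remains of this principle for arbitrary complex matrices. We prove that the closed set of stable matrices is subsmooth at a boundary point exactly when the imaginary eigenvalues are nonderogatory and their largest multiplicity $m$ is at most three. The inequality defining prox-regularity then holds with the sharp exponent $1+1/m$. If these eigenvalues are nonderogatory and $m\ge6$, nearby stable matrices cannot always be joined by a stable path of length comparable to their distance. Monic polynomials with real roots behave better: their sharp exponent is $m/(m-1)$ in every degree $m\ge 2$. At matrices whose active eigenvalues are nonderogatory, we also find all subgradients for which the spectral abscissa is prox-regular. They include the relative interior of the subdifferential, whatever the multiplicities.

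*Keywords:* Spectral abscissa, stable polynomial, prox-regularity, subsmooth set, Whitney property

*Mathematics Subject Classification:* Primary 15A18, 49J52; Secondary 26C10, 93D09

## 1. Introduction

Let $\mathbf M^n$ be the space of complex $n\times n$ matrices, with inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^*Y)$. We write $\lambda(X)$ for the list of eigenvalues of $X$, repeated according to multiplicity. A permutation invariant function $f$ is called *symmetric*, and $f\circ\lambda$ is the associated *spectral function*. Our starting point is a theorem of Daniilidis, Lewis, Malick and Sendov [8].

**Theorem 1.1 (Symmetric matrices).** *Let $f$ be symmetric and lower semicontinuous on $\mathbb R^n$. On the space of real symmetric matrices, prox-regularity of $f\circ\lambda$ at $\bar X$ is equivalent to prox-regularity of $f$ at $\lambda(\bar X)$.*

The matrices of stability theory are not symmetric. There the basic spectral function and spectral set are the *spectral abscissa* and the set of *stable matrices*,
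$$\alpha(X)=\max_j\operatorname{Re}\lambda_j(X),\qquad \mathcal S=\{X\in\mathbf M^n:\alpha(X)\le0\}.$$
The underlying symmetric function and set are polyhedral, yet $\alpha$ is not even locally Lipschitz.

An eigenvalue of $\bar X$ is *active* if its real part is $\alpha(\bar X)$, and *nonderogatory* if it has a single Jordan block. Let $\zeta_1,\dots,\zeta_r$ be some of the distinct eigenvalues of $\bar X$, with algebraic multiplicities $m_1,\dots,m_r$. For $X$ near $\bar X$ and complex numbers $\theta_{is}$, $1\le s\le m_i$, put
$$\pi_{is}(X)=\frac1s\sum_{\lambda_j(X)\text{ near }\zeta_i}(\lambda_j(X)-\zeta_i)^s,\qquad \Phi_\theta=\operatorname{Re}\sum_{i,s}\theta_{is}\pi_{is}.\tag{1}$$
The functions $\pi_{is}$ are holomorphic. We set $\theta_{i2}=0$ when $m_i=1$. In this notation, the theorem of Burke and Overton [7] reads as follows.

**Theorem 1.2 (Clarke regularity).** *The function $\alpha$ is Clarke regular at $\bar X$ if and only if the active eigenvalues $\zeta_1,\dots,\zeta_r$ are nonderogatory. In that case*
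$$\partial\alpha(\bar X)=\Big\{\nabla\Phi_\theta(\bar X):\ \theta_{i1}\in\mathbb R_+,\ \ \sum_i m_i\theta_{i1}=1,\ \ \operatorname{Re}\theta_{i2}\ge0\Big\}.\tag{2}$$

The map $(X,t)\mapsto(X-tI,t)$ carries the epigraph of $\alpha$ onto $\mathcal S\times\mathbb R$, so the same criterion describes Clarke regularity of $\mathcal S$ at its boundary points. There are versions for polynomials [6] and for other spectral max functions [4]. Partial smoothness of $\alpha$ and persistence of the Jordan structure of minimizers are studied in [12] and [5].

Uniqueness of nearest points [15] and the identification theory of [10] rest on a stronger property than Clarke regularity, one that compares *pairs* of nearby points. The first of these bears on the nearest stable matrix problem, for which see [13]. We consider the following scale of such properties, with subgradients, tangent cones and regular normals as in [17].

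**Definition 1.3 (Degrees of regularity).** Let $S$ be a closed subset of a Euclidean space and let $\bar x\in S$. Below, $x,y$ range over the points of $S$ in a suitable neighborhood of $\bar x$, and $v$ over the regular normals to $S$ at $x$.

1. $S$ is *prox-regular of order* $\gamma\in(0,1]$ at $\bar x$ if $\langle v,y-x\rangle\le C\|v\|\|y-x\|^{1+\gamma}$ for some $C$.
2. $S$ is *subsmooth* at $\bar x$ if, for every $\varepsilon>0$, we have $\langle v,y-x\rangle\le\varepsilon\|v\|\|y-x\|$ on a neighborhood depending on $\varepsilon$.
3. $S$ has the *Whitney property* at $\bar x$ if $x$ and $y$ can be joined in $S$ by a path of length at most $C\|y-x\|$, for some $C$.

A lower semicontinuous function $F$ is *prox-regular at $\bar x$ for* $\bar v\in\partial F(\bar x)$ if there is $C$ such that
$$F(y)\ge F(x)+\langle v,y-x\rangle-C\|y-x\|^2$$
whenever $v\in\partial F(x)$ and $(x,y,v,F(x))$ is near $(\bar x,\bar x,\bar v,F(\bar x))$.

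Order one is ordinary prox-regularity [14], [15]. Conditions with other exponents appear in [18], and subsmoothness comes from [2]. Prox-regularity of any order implies subsmoothness, which implies Clarke regularity. Our main result places $\mathcal S$ on this scale.

**Theorem 1.4 (Stable matrices).** *Let $\alpha(\bar X)=0$, and let $m$ be the largest multiplicity of an active eigenvalue of $\bar X$.*

(a) *$\mathcal S$ is subsmooth at $\bar X$ if and only if the active eigenvalues are nonderogatory and $m\le3$.*

(b) *In that case, $\mathcal S$ is prox-regular of order $\gamma$ at $\bar X$ if and only if $\gamma\le1/m$.*

(c) *If the active eigenvalues are nonderogatory and $m\ge6$, the Whitney property fails at $\bar X$. More precisely, there are $c>0$ and stable matrices $X_k\ne Y_k$ tending to $\bar X$ such that every path in $\mathcal S$ from $X_k$ to $Y_k$ has diameter at least $c\|X_k-Y_k\|^{4/5}$.*

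Prox-regularity of a function involves only the subgradients near a given one. In this localized form it survives in every multiplicity.

**Theorem 1.5 (Spectral abscissa).** *Suppose that the active eigenvalues of $\bar X$ are nonderogatory, and let $\bar V=\nabla\Phi_{\bar\theta}(\bar X)$ be as in (2). Then $\alpha$ is prox-regular at $\bar X$ for $\bar V$ if and only if every index $i$ satisfies one of the conditions*
$$m_i=1;\qquad m_i=2\ \text{ and }\ \bar\theta_{i1}>0;\qquad m_i\ge2\ \text{ and }\ \operatorname{Re}\bar\theta_{i2}>0.\tag{3}$$
*In particular, $\alpha$ is prox-regular at $\bar X$ for every $\bar V$ in the relative interior of $\partial\alpha(\bar X)$.*

The proof of Theorem 1.4 uses the set $H_m$ of monic polynomials of degree $m$ with only real roots. The question whether $H_m$ has the Whitney property arose in Ball's work on differentiability of spectral functions [3]. Kostov [11] answered it affirmatively, following Arnold [1] and Givental [9]. We obtain a sharp strengthening.

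**Theorem 1.6 (Real roots).** *For $m\ge2$, the set $H_m$ is prox-regular of order $\gamma$ at $z^m$ if and only if $\gamma\le1/(m-1)$. Two points of $H_m$ near $z^m$, at distance $\delta$, can be joined in $H_m$ by a path of length $\delta+O(\delta^{m/(m-1)})$.*

Section 2 gives a transfer theorem for general spectral functions at nonderogatory matrices and proves Theorem 1.5. Section 3 treats real roots and Section 4 treats stable polynomials. Theorem 1.4 is deduced in Section 5.

**Notation – Terminology.** Polynomials are normed by their coefficients, and $d_S$ is the distance to $S$. The relation $A\lesssim B$ means $A\le CB$, where $C$ is uniform over a small neighborhood of the reference point. The value of $C$ may change from line to line. For $x\in\mathbb R^m$ we put $s_k(x)=\sum_jx_j^k$, and we call $x$ *ordered* if $x_1\ge\dots\ge x_m$.

## 2. Prox-regular spectral functions

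### 2.1. Power sums as coordinates

**Lemma 2.1 (Submersion).** *If $\zeta_1,\dots,\zeta_r$ are nonderogatory, then $\pi=(\pi_{is})$ is a submersion at $\bar X$.*

*Proof.* The matrix $\bar X$ is similar to a block diagonal matrix formed by the companion matrices of the $(z-\zeta_i)^{m_i}$ and a block carrying the remaining eigenvalues. By Newton's identities, varying the companion blocks gives a polynomial right inverse of $\pi$. □

Thus $\pi$ is a projection in suitable local coordinates. If $F=G\circ\pi$ near $\bar X$, the regular subgradients of $F$ at $X$ are the matrices $V=\nabla\Phi_\theta(X)$ for which the linear form $\operatorname{Re}\sum\theta_{is}\pi_{is}$ is a regular subgradient of $G$ at $\pi(X)$. The parameter $\theta$ depends continuously on $(X,V)$. The same applies to regular normals of inverse images under $\pi$.

### 2.2. A transfer theorem

In this subsection $\zeta_1,\dots,\zeta_r$ are all the eigenvalues of $\bar X$. Put $\bar z=\lambda(\bar X)$ and $J_i=\{j:\bar z_j=\zeta_i\}$, and list the eigenvalues of nearby matrices so that they are near $\bar z$. Then $\Phi_\theta=\varphi_\theta\circ\lambda$ for the polynomial $\varphi_\theta$ displayed in (1).

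**Theorem 2.2 (Prox-regularity transferred).** *Let $f:\mathbb C^n\to\mathbb R\cup\{+\infty\}$ be symmetric and lower semicontinuous, and let $F=f\circ\lambda$. Let all eigenvalues of $\bar X$ be nonderogatory, and let $\bar V=\nabla\Phi_{\bar\theta}(\bar X)\in\partial F(\bar X)$. Suppose that, for some $\varepsilon,C>0$,*
$$f(z+u)\ge f(z)+\langle v,u\rangle+\frac12\operatorname{Re}\sum_i\bar\theta_{i2}\sum_{j\in J_i}u_j^2+\varepsilon\|u\|^2-C\sum_i\Big|\sum_{j\in J_i}u_j\Big|^2\tag{4}$$
*whenever $v\in\partial f(z)$ and $(z,u,v,f(z))$ is near $(\bar z,0,\nabla\varphi_{\bar\theta}(\bar z),f(\bar z))$. Then $F$ is prox-regular at $\bar X$ for $\bar V$. Moreover, if $V\in\partial F(X)$ and $(X,V,F(X))$ is near $(\bar X,\bar V,F(\bar X))$, then $X$ and $\bar X$ have Jordan blocks of the same sizes.*

For simple eigenvalues, (4) is just prox-regularity of $f$. For arbitrary multiplicities it holds, for example, if $f-\frac c2\|\cdot\|^2$ is convex and $|\bar\theta_{i2}|<c$ for all $i$.

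*Proof.* Take such a pair $(X,V)$ and put $z=\lambda(X)$. Both $F$ and $f$ are obtained by composing the same function $G$ with the power sums. Hence $V=\nabla\Phi_\theta(X)$ with $\theta$ near $\bar\theta$ and $\nabla\varphi_\theta(z)\in\partial f(z)$. For regular subgradients this follows from Lemma 2.1 and the chain rule, and for the others by taking limits.

The Hessian of $\varphi_\theta$ near $\bar z$ is close to that of $\varphi_{\bar\theta}$ at $\bar z$. Therefore (4) gives
$$(f-\varphi_\theta)(z+u)\ge(f-\varphi_\theta)(z)+\frac\varepsilon2\|u\|^2-C\sum_i\Big|\sum_{j\in J_i}u_j\Big|^2.\tag{5}$$
Take $z+u=\lambda(Y)$. Then $\sum_{j\in J_i}u_j=\pi_{i1}(Y)-\pi_{i1}(X)=O(\|Y-X\|)$, and
$$\Phi_\theta(Y)-\Phi_\theta(X)=\langle V,Y-X\rangle+O(\|Y-X\|^2).$$
So (5) yields prox-regularity.

If instead $z+u$ is obtained by permuting the coordinates of $z$ within the sets $J_i$, then (5) forces $u=0$. Thus $z$ is constant on each $J_i$. Since matrices near $\bar X$ are nonderogatory, the last assertion follows. □

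### 2.3. The spectral abscissa

Let $L_m$ be the set of monic polynomials of degree $m$ whose roots $z_j$ lie in the closed left half-plane, in the coordinates $\pi_s=\frac1s\sum_jz_j^s$, $s\le m$. Linear forms in these coordinates can be written
$$\varphi_\theta=\operatorname{Re}\sum_jR(z_j),\qquad R(z)=\sum_{s=1}^m\theta_sz^s/s.$$

**Lemma 2.3 (One Jordan block).** *Let $\bar\theta\in\mathbb C^m$ have $\bar\theta_1\in\mathbb R_+$ and satisfy one of the conditions (3). Let $p,q\in L_m$ be near $z^m$, let $\theta$ be near $\bar\theta$, and suppose that $\varphi_\theta$ is a regular normal to $L_m$ at $p$. Then $\varphi_\theta(q)-\varphi_\theta(p)\lesssim\|q-p\|^2$.*

*Proof.* The set $L_1$ is convex, so let $m\ge2$. Write roots as $-a+iy$ with $a\ge0$, and put $K(a,y)=\operatorname{Re}R(-a+iy)$. Moving one root of $p$ shows that at this root
$$K_y=0,\qquad K_a\le0,\qquad aK_a=0.\tag{6}$$
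Two equal roots $\zeta$ can be replaced by $\zeta\pm\sqrt{t\omega}$, which gives a smooth curve in $t\ge0$. It follows that $R''(\zeta)=0$ at a multiple root in the open half-plane, and that $K_{yy}\le0$ at a multiple imaginary root.

*Case $m=2$, $\bar\theta_1>0$.* Here $K_a<0$ near the origin, so both roots of $p$ are imaginary. The function $K(0,\cdot)$ is a polynomial of degree at most two. If the roots are distinct, it is constant by (6). If they coincide, it is concave and critical at the root. In either case each root of $p$ maximizes $K$ over a fixed neighborhood of the origin in $\{a\ge0\}$. Hence $\varphi_\theta(q)\le\varphi_\theta(p)$.

*Case $\operatorname{Re}\bar\theta_2>0$.* Now $K_{yy}<0$ near the origin, and $K_y(0,0)=0$ for $\theta=\bar\theta$. So on a fixed small interval $K(a,\cdot)$ has a unique critical point $y(a)$, which is a maximum. Let $M(a)$ be the maximal value. Since $K$ is harmonic,
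$$M''=-K_{yy}-K_{ay}^2/K_{yy}>0,$$
and $M''$ is bounded. If $q$ has roots $-a_j+iy_j$ and $a(q)=\sum a_j=-\operatorname{Re}\pi_1(q)$, convexity gives
$$\varphi_\theta(q)\le\sum_jM(a_j)\le(m-1)M(0)+M(a(q)).\tag{7}$$

By (6), every root of $p$ satisfies $y=y(a)$, and $M'(a)=0$ if $a>0$. So all roots of $p$ in the open half-plane coincide. As $R''\neq0$, there is at most one of them. Consequently (7) is an equality at $p$, and $M'(a(p))(a(q)-a(p))\le0$. We conclude that
$$\varphi_\theta(q)-\varphi_\theta(p)\le M(a(q))-M(a(p))\lesssim(a(q)-a(p))^2.\qquad\square$$

*Proof of Theorem 1.5.* We may assume $\alpha(\bar X)=0$. Near $\bar X$,
$$\mathcal S=\pi^{-1}(L_{m_1}\times\dots\times L_{m_r}).\tag{8}$$

**(⇐).** It is enough to treat a regular subgradient $V$ of $\alpha$ at $X$, with $(X,V)$ near $(\bar X,\bar V)$, and then take limits. Such a $V$ satisfies $\langle V,I\rangle=1$ and is a regular normal to $\mathcal S$ at $X-\alpha(X)I$.

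For $Y$ near $\bar X$, put $Z=Y-X$ and $d=\alpha(Y)-\alpha(X)$. Applying Lemmas 2.1 and 2.3 to $X-\alpha(X)I$ and $Y-\alpha(Y)I$, we get
$$\langle V,Z\rangle-d\lesssim\|Z\|^2+d^2.\tag{9}$$
If $d\ge\langle V,Z\rangle$ there is nothing to prove. Otherwise $d\lesssim\|Z\|$. Since $d$ is small by continuity, (9) also gives $-d\lesssim\|Z\|$. So the right side of (9) is $O(\|Z\|^2)$.

**(⇒).** Suppose that (3) fails for some $i$, so that $\operatorname{Re}\bar\theta_{i2}=0$. Using the right inverse of $\pi$, we define $Y_t$ by moving only the eigenvalues at $\zeta_i$.

If $m_i\ge3$, change $\bar\theta_{i3}$ slightly to obtain $\theta$ with $\operatorname{Im}\theta_{i3}\ne0$, and displace the eigenvalues by $it(2,-1,-1,0,\dots,0)$. Then $\Phi_\theta(Y_t)=2t^3\operatorname{Im}\theta_{i3}+O(t^4)$.

If $m_i=2$, then $\bar\theta_{i1}=0$. Change $\operatorname{Im}\bar\theta_{i2}$ slightly to make it nonzero, and displace the eigenvalues by $(it,-it-t^2)$. Then $\Phi_\theta(Y_t)=-t^3\operatorname{Im}\theta_{i2}$.

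In both cases $V=\nabla\Phi_\theta(\bar X)$ belongs to $\partial\alpha(\bar X)$ and is arbitrarily close to $\bar V$. Moreover
$$\alpha(Y_t)=0,\qquad\|Y_t-\bar X\|=O(t^2),\qquad\langle V,Y_t-\bar X\rangle=ct^3+O(t^4)$$
with $c\ne0$. For small $t$ of the sign of $c$, this contradicts prox-regularity. □

## 3. Polynomials with real roots

We first express Definition 1.3 through midpoints.

**Lemma 3.1 (Midpoints).** *Let $S$ be closed, let $x,y\in S$ range near $\bar x\in S$, and put $\delta=\|y-x\|$. The following are equivalent:*

(i) *$S$ is prox-regular of order $\gamma$ at $\bar x$;*

(ii) *$d_S((x+y)/2)\lesssim\delta^{1+\gamma}$;*

(iii) *$y-x$ is within $O(\delta^{1+\gamma})$ of the tangent cone to $S$ at $x$.*

*They imply that $x$ and $y$ are joined in $S$ by a path of length $\delta+O(\delta^{1+\gamma})$. If $S$ is only subsmooth at $\bar x$, then $d_S((x+y)/2)=o(\delta)$ as $x,y\to\bar x$.*

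*Proof.* Let $w$ be a point of $S$ nearest to $(x+y)/2$. Then $v=(x+y)/2-w$ is a regular normal at $w$, both $x$ and $y$ are within $\delta$ of $w$, and
$$2\|v\|^2=\langle v,x-w\rangle+\langle v,y-w\rangle.$$
This proves (i)⇒(ii) and the last assertion.

Assume (ii). Put $y_0=y$, and let $y_{k+1}\in S$ be nearest to $(x+y_k)/2$. The numbers $\delta_k=\|y_k-x\|$ satisfy $\delta_{k+1}\le\frac12\delta_k(1+C\delta_k^\gamma)$. This gives first $\delta_k\le(2/3)^k\delta$, and then $\delta_k\lesssim2^{-k}\delta$. Consecutive vectors $2^k(y_k-x)$ therefore differ by $O(2^{-k\gamma}\delta^{1+\gamma})$. Their limit is the tangent vector required in (iii). The implication (iii)⇒(i) holds because regular normals are polar to tangents.

For the path, start from the segment $[x,y]$ and repeatedly insert points of $S$ nearest to the midpoints of all edges. Step $k$ multiplies the length by at most $1+O((2/3)^{k\gamma}\delta^\gamma)$, and the polygons converge uniformly to a path in $S$. □

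Both midpoint estimates are invariant under $C^2$ diffeomorphisms. Each holds for a product of sets exactly when it holds for every factor.

Write $\sigma_k=(s_1,\dots,s_k)$ and $\Pi_k=\sigma_k(\mathbb R^m)$. Newton's identities identify $H_m$ with $\Pi_m$. We study $\Pi_k$ as a set fibered over $\Pi_{k-1}$. This approach, and the description of the ends of the fibers, come from [1], [9], [11]. The additional ingredient is the estimate in Lemma 3.2.

Fix $3\le k\le m$ and $\epsilon=\pm1$. Call an index $j$ *light* if $\epsilon(-1)^{j-1}=1$, and *heavy* otherwise. A vector is *$\epsilon$-extremal* if it is obtained by repeating numbers $t_1\ge\dots\ge t_{k-1}$ respectively $n_1,\dots,n_{k-1}\ge1$ times, with $n_j=1$ for all light $j$. Such vectors form a closed set.

**Lemma 3.2 (Extremal vectors).** *Let $x$ be $\epsilon$-extremal and near $0$. There is a linear form $\ell$ with $\|\ell\|\lesssim1$ such that, for every ordered $y$ near $0$ and $u=\sigma_{k-1}(y)-\sigma_{k-1}(x)$,*
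$$\epsilon\big(s_k(y)-s_k(x)-\ell(u)\big)\lesssim\|u\|\,\|y-x\|.\tag{10}$$
*If $y$ is also $\epsilon$-extremal, then*
$$\|y-x\|^{k-1}\lesssim\|u\|.\tag{11}$$

*Proof.* Put $D=\max_i|y_i-x_i|$ and $\xi(t)=\#\{i:y_i>t\}-\#\{i:x_i>t\}$. Then
$$j\int t^{j-1}\xi(t)\,dt=s_j(y)-s_j(x).\tag{12}$$
Let $N_j=n_1+\dots+n_j$, $\tau_0=+\infty$ and $\tau_k=-\infty$. For light $j$ put $\tau_j=y_{N_j}$. For heavy $j$ let $\tau_j$ be the point of $[\tau_{j+1},\tau_{j-1}]$ nearest to $t_j$. In both cases $|\tau_j-t_j|\le D$. Define
$$\psi(t)=\prod_{j=1}^{k-1}(t-t_j),\qquad\chi(t)=\prod_{j=1}^{k-1}(t-\tau_j).$$

**Claim.** $\epsilon\chi\xi\le0$.

*Proof of the Claim.* Let $j$ be heavy. For $t\in(\tau_{j+1},\tau_{j-1})$ we have $N_{j-1}\le\#\{i:y_i>t\}\le N_j$. If in addition $t>\tau_j$, then $t>t_j$, so $\xi(t)\ge0$, while $\epsilon\chi(t)<0$. If $t<\tau_j$, then $t<t_j$, so $\xi(t)\le0$, while $\epsilon\chi(t)>0$.

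Two intervals may remain. If $1$ is light, then $\xi\le0<\epsilon\chi$ to the right of $\tau_1=y_1$. If $k-1$ is light, then $\xi\ge0>\epsilon\chi$ to the left of $\tau_{k-1}=y_m$. The claim follows.

The polynomial $\psi-\chi$ has degree at most $k-2$ and norm $O(D)$. By the claim and (12),
$$\epsilon\int\psi\xi\le\epsilon\int(\psi-\chi)\xi\lesssim D\|u\|.$$
Expanding the left side by (12) gives (10).

Now let $y\ne x$ be $\epsilon$-extremal. Exchanging $x$ and $y$, we get a monic $\tilde\chi$ of degree $k-1$ with $\epsilon\tilde\chi\xi\ge0$. Then $T=\tilde\chi-\chi$ has degree at most $k-2$ and satisfies $\epsilon T\xi\ge0$. It is nonzero, since otherwise $\chi\xi=0$. As $|\xi|\ge1$ on some interval of length $D$,
$$D^{k-1}\|T\|\lesssim\int|T\xi|=\epsilon\int T\xi\lesssim\|T\|\|u\|.$$
This proves (11). □

**Lemma 3.3 (Fibers).** *For $u\in\Pi_{k-1}$ near $0$, the fiber of $\Pi_k$ over $u$ is an interval $[g_-(u),g_+(u)]$. The value $g_\epsilon(u)$ is attained at an $\epsilon$-extremal vector.*

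*Proof.* First let $u$ be a regular value of $\sigma_{k-1}$. Then $\sigma_{k-1}^{-1}(u)$ is compact, and each of its points has at least $k-1$ distinct coordinates. Let $x$ be an ordered local maximizer of $\epsilon s_k$ on this set.

The Lagrange conditions give a monic $\psi$ of degree $k-1$ vanishing at all $x_i$. So the coordinates take exactly $k-1$ values $t_1>\dots>t_{k-1}$. If $x_i=x_l=t_j$ with $i\ne l$, the second-order condition along the difference of the $i$th and $l$th unit vectors gives $\epsilon\psi'(t_j)\le0$. Thus $j$ is heavy, and $x$ is $\epsilon$-extremal.

By (11), there is only one such $x$. The ordered part of $\sigma_{k-1}^{-1}(u)$ has finitely many components, and by symmetry each contains a local maximizer. It is therefore connected, and the fiber is an interval.

The set $\Pi_{k-1}$ is the closure of its interior, so regular values are dense in it by Sard's theorem. Taking limits, we find over every $u$ extremal vectors of both signs, and all intermediate values of $s_k$. By (10), no other value occurs. □

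*Proof of Theorem 1.6.* We show by induction that $\Pi_k$ satisfies Lemma 3.1(ii) at $0$ with $\gamma=1/(k-1)$. The set $\Pi_2=\{ms_2\ge s_1^2\}$ is convex.

Let $k\ge3$, and let $(u_0,c_0),(u_1,c_1)\in\Pi_k$ be at distance $\delta$. By induction, some $u\in\Pi_{k-1}$ is within $O(\delta^{k/(k-1)})$ of $(u_0+u_1)/2$. Apply Lemma 3.2 to the $\epsilon$-extremal vectors over $u$ and $u_i$. This gives
$$\epsilon c_i\le\epsilon g_\epsilon(u_i)\le\epsilon g_\epsilon(u)+\epsilon\ell(u_i-u)+C\delta^{k/(k-1)}.$$
Averaging over $i$, for both signs $\epsilon$, shows that $(c_0+c_1)/2$ is within $O(\delta^{k/(k-1)})$ of $[g_-(u),g_+(u)]$. This completes the induction. The assertion on paths follows from Lemma 3.1.

For sharpness, let $m\ge3$. Take a monic $G$ of degree $m-3$ with simple nonzero real roots, and consider the closed set
$$\{(a,b):z^3G(z)+G(0)(az+b)\in H_m\}.$$
It contains $(0,0)$ and, for small fixed $t>0$, the point $(-t^2,t^3/10)$. It contains no sufficiently small positive multiple of the latter, since three roots would then be asymptotic to the cube roots of a nonzero number. So it is not convex.

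Hence there are two polynomials in $H_m$, differing only in their last two coefficients, whose midpoint is not in $H_m$. Multiply their roots by a small $r>0$. Their distance becomes $O(r^{m-1})$, while their midpoint is at distance at least $cr^m$ from $H_m$, with $c>0$. Thus $\gamma\le1/(m-1)$. □

## 4. Properties of stable polynomials

### 4.1. Roots and weights

After a rotation of the complex plane, $L_m$ becomes the set $W_m$ of monic polynomials of degree $m$ with roots in $\{\operatorname{Im}z\le0\}$. We use three classical facts, all found in [16].

- By the Hermite–Biehler theorem and a passage to the limit, $P+iQ$, with $P,Q$ real, belongs to $W_m$ exactly when
$$P(z)=\prod_{j=1}^m(z-x_j),\qquad\frac{Q(z)}{P(z)}=\sum_{j=1}^m\frac{w_j}{z-x_j},\qquad x_j\in\mathbb R,\ w_j\ge0.\tag{13}$$
- By the Gauss–Lucas theorem, $p\in W_m$ implies $p'/m\in W_{m-1}$.
- By Ostrowski's theorem, the ordered roots of two polynomials in a bounded part of $H_m$, at distance $\delta$, differ by $O(\delta^{1/m})$.

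The numbers $\mu_k=\sum_jw_jx_j^k$ are the coefficients of the expansion $Q/P=\sum_{k\ge0}\mu_kz^{-k-1}$. We call them the *moments* of $P+iQ$.

### 4.2. Degrees two and three

In this subsection $p,q\in W_m$ are near $z^m$, and
$$h=q-p,\qquad\delta=\|h\|,\qquad\rho=\delta^{1/m}.$$

**Lemma 4.1 (One real root).** *Let $m\ge2$ and let $x$ be a real root of $p$.*

(a) *If $x$ is simple, then $\operatorname{Im}\big(h(x)\overline{p'(x)}\big)\ge-C\delta\rho\,|p'(x)|$.*

(b) *If $x$ is double, then $h(x)$ is within $C\delta\rho$ of the ray $-\mathbb R_+p''(x)$.*

*Proof.* A translation changes $\delta$ by a bounded factor, so assume $x=0$. Write $p=bz+az^2+\cdots$ and $c=h(0)$. We prove that
$$\operatorname{Im}(c\bar\beta)\ge-C\delta\rho\qquad\text{if }\ |\beta|=1,\quad b\in\mathbb R_+\beta,\quad\operatorname{Im}(a\bar\beta)\le0.\tag{14}$$
If $b\ne0$, then $a/b$ is the sum of $-1/\zeta$ over the other roots $\zeta$ of $p$. So $\operatorname{Im}(a/b)\le0$, and (14) gives (a). If $b=0$, the choices $\beta=\pm a/|a|$ and $\beta=ia/|a|$ give (b).

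To prove (14), we may assume $|c|\ge K\delta\rho$ for a large constant $K$. Write $c\bar\beta=|c|e^{-i\phi}$. We may also assume $\sin\phi>0$, so that $\operatorname{Im}(b/c)\ge0$. Factor
$$q=c\prod_j(1+u_jz),\qquad\operatorname{Im}u_j\le0.$$
Since $q$ is monic, $U=\max_j|u_j|\ge|c|^{-1/m}\ge1/\rho\ge1$. Put
$$\eta=\frac{\delta}{|c|U}\le\frac{\delta\rho}{|c|}\le\frac1K.$$
It suffices to show $\sin\phi\lesssim\eta$.

Comparing linear coefficients gives $|\sum u_j-b/c|\le\eta U$. In view of the signs of the imaginary parts, $\operatorname{Im}(b/c)$ and all $|\operatorname{Im}u_j|$ are at most $\eta U$. If $|b/c|\ge U/2$, this gives $\sin\phi\le2\eta$.

Otherwise put $v_j=\operatorname{Re}u_j$ and compare quadratic coefficients:
$$\frac ac=\frac12\Big(\big(\textstyle\sum v_j\big)^2-\sum v_j^2\Big)+O(\eta U^2).$$
For $K$ large, the first term is at most $-U^2/4$. So $a/c=-|a/c|e^{i\omega}$ with $|\omega|\lesssim\eta$. The hypothesis $\operatorname{Im}(a\bar\beta)\le0$ now reads $\sin(\phi-\omega)\le0$, whence $\sin\phi\lesssim\eta$. □

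When $p$ has several real roots, the corresponding normals may nearly cancel, so these estimates cannot simply be added. Up to degree three the cancellations can be controlled.

**Theorem 4.2 (Low degrees).** *For $m\le3$, the set $W_m$ is prox-regular of order $1/m$ at $z^m$.*

*Proof.* The set $W_1$ is convex, so let $m\in\{2,3\}$. Write $p=P+iQ$, $q=P_1+iQ_1$ and $h=A+iB$ with real polynomials. We must show that $\langle v,h\rangle\lesssim\delta\rho\|v\|$ for all regular normals $v$ at $p$. For this it suffices to find a tangent vector at $p$ within $O(\delta\rho)$ of $h$.

If all real roots $x$ of $p$ are simple, they are analytic functions of $p$ with independent differentials. The tangent cone is then
$$\{\tau:\operatorname{Im}(\tau(x)/p'(x))\ge0\text{ for each such }x\}.\tag{15}$$

*Step 1: At most one real root, counted with multiplicity.* By (15) and Lemma 4.1(a), a change of $O(\delta\rho)$ in the constant term makes $h$ tangent.

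*Step 2: Only real roots.* Here $Q=0$. Let $x_j$ and $y_j$ be the ordered roots of $P$ and $P_1$, and let $w_j$ be the weights of $q$ in (13). Their sum is the coefficient of $z^{m-1}$ in $B$, so it is $O(\delta)$.

By Theorem 1.6 and Lemma 3.1, there are $P^{(k)}\in H_m$ and $t_k\downarrow0$ with $(P^{(k)}-P)/t_k\to\tilde A$ and $\|\tilde A-A\|\lesssim\delta\rho$. Placing the weights $t_kw_j$ on the ordered roots of $P^{(k)}$ shows that
$$\tilde A+i\sum_jw_j\frac{P(z)}{z-x_j}$$
is tangent to $W_m$ at $p$. Since $|x_j-y_j|\lesssim\rho$, it is within $O(\delta\rho)$ of $h$.

*Step 3: Estimates for the remaining case.* Now $m=3$, and $p$ has exactly two real roots $x_1\le x_2$. After a real translation, and if necessary the reflection $\zeta\mapsto-\bar\zeta$ of the roots,
$$p=(z+iw)G,\qquad G=(z-x_1)(z-x_2),\qquad w>0,\quad x_2\ge0.$$
Thus $P=zG$ and $Q=wG$. Define linear forms $b_0,b_1,b_2,E$ in $h$ by the division
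$$N:=zB-wA=(b_0z+b_1)G+b_2z-E.\tag{16}$$
Evaluating at $0$ gives $E=x_1x_2b_1+wA(0)$. The coefficients of $A$, together with $b_0,b_1,b_2$, are linear coordinates for $h$. Their Euclidean norm is uniformly equivalent to $\|h\|$. For this norm, the forms $E$ and $b_2$ are orthogonal, and $\|E\|$ is comparable to $w+|x_1x_2|$.

We have $Q_1/P_1-w/z=N/(zP_1)$. Expanding at infinity, the moments of $q$ satisfy
$$\mu_0=w+O(\delta),\qquad\mu_1=b_1+O(\delta^2),\qquad\mu_2=b_2+O(\delta^2).$$
Since $\mu_2\ge0$, we obtain
$$b_2\ge-C\delta\rho.\tag{17}$$
We also have
$$E\ge-C\delta\rho\,(w+x_1x_2)\qquad\text{if }x_1>0.\tag{18}$$
To see this, let $y$ be the smallest root of $P_1$. As $0$ is the smallest root of $P$, we have $|y|\lesssim\rho$. The inequality $\mu_1\ge\mu_0y$ gives $b_1\ge wy-C\delta\rho$. Moreover $A(y)=-P(y)$ and $3y\le x_1+x_2+C\delta$, so
$$A(0)=-x_1x_2y+y^2(x_1+x_2-y)+O(\delta\rho)\ge-x_1x_2y-C\delta\rho.$$
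These two bounds give (18).

*Step 4: The case $x_1<x_2$.* Call a linear form $\ell$ *controlled* if $\ell(h)\ge-C\delta\rho\|\ell\|$. If two controlled forms have nonnegative inner product, all their nonnegative combinations are controlled, with $C$ replaced by $\sqrt2\,C$.

By (15) and (16), the negatives of the regular normals form the cone generated by
$$\ell_1=-N(x_1)=E-x_1b_2,\qquad\ell_2=N(x_2)=x_2b_2-E.$$
Both are controlled by Lemma 4.1(a), and $b_2=(\ell_1+\ell_2)/(x_2-x_1)$ is controlled by (17).

If $x_1\le0$, the cone is the union of those generated by the pairs $(\ell_1,b_2)$ and $(b_2,\ell_2)$. If $x_1>0$, then $E$ is controlled by (18), and we use the pairs $(\ell_1,E)$, $(E,b_2)$ and $(b_2,\ell_2)$. Every pair used has nonnegative inner product, so the whole cone is controlled.

*Step 5: The case $x_1=x_2=x$.* Put $\kappa=|x+iw|$ and
$$D=\operatorname{Im}\big(h'(x)(x-iw)\big)=xB'(x)-wA'(x).$$
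From (16) we get
$$b_2=N'(x)=D+B(x),\qquad E=xD+wA(x).\tag{19}$$

By (13), the polynomial $(z-x)^2+t\big(g_1(z-x)+g_0\big)$ lies in $W_2$ if $t\ge0$, $g_0\le0$ and $\operatorname{Im}g_1\ge0$. The factor $z+iw$ can be perturbed freely. So a polynomial $\tau$ of degree at most two is tangent at $p$ whenever $g=\tau/(z+iw)$ satisfies $g(x)\in-\mathbb R_+$ and $\operatorname{Im}g'(x)\ge0$. Equivalently, for some $\vartheta\ge0$,
$$\tau(x)=-\vartheta(x+iw)/\kappa,\qquad D(\tau)\ge\vartheta w/\kappa.\tag{20}$$

Lemma 4.1(b) gives $h(x)=-\vartheta(x+iw)/\kappa+O(\delta\rho)$ for some $\vartheta\ge0$. We claim that
$$D\ge\frac{\vartheta w}\kappa-C\delta\rho\Big(\kappa+\frac w\kappa\Big)\qquad\text{and}\qquad D\ge-C\delta\rho\,\kappa.\tag{21}$$
If $w\ge x$, the first inequality follows from (17) and the first identity in (19). If $w<x$, it follows from (18) and the second identity. The second inequality is Lemma 4.1(a) for $p'/3,\ q'/3\in W_2$, since $p'(x)=0$ and $p''(x)=2(x+iw)$.

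For a large constant $K$, put $\tilde\vartheta=\max\{\vartheta-K\delta\rho,0\}$ and $\tilde D=D+K\delta\rho\kappa$. By (21), $\tilde D\ge\tilde\vartheta w/\kappa$. Changing $h(x)$ and $h'(x)$ by $O(\delta\rho)$, we obtain $\tau$ with $\tau(x)=-\tilde\vartheta(x+iw)/\kappa$ and $D(\tau)=\tilde D$. By (20), it is tangent. □

### 4.3. Three obstructions

The map sending $P+iQ$ to $(s_1,\dots,s_m,\mu_0,\dots,\mu_{m-1})$, where the $s_k$ are the power sums of the roots of $P$, is polynomial with a polynomial inverse. Let $\mathcal M_m$ be the image of $W_m$. By (13), its points are given by a vector $x\in\mathbb R^m$ and a nonnegative measure carried by the coordinates of $x$.

Fix an integer $e\ge0$. Multiplying $x$ by $r>0$ and the weights by $r^e$ defines a linear bijection $\Lambda_r$ of $\mathcal M_m$:
$$s_k\mapsto r^ks_k,\qquad\mu_k\mapsto r^{k+e}\mu_k.$$
We shall repeatedly use the following compactness property. Along a sequence with $s_2$ and $\mu_0$ bounded, the vectors and the weights have convergent subsequences.

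**Proposition 4.3 (Sharpness).** *For $m\ge2$, the set $W_m$ is not prox-regular of any order $\gamma>1/m$ at $z^m$.*

*Proof.* Let $P\in H_m$ have simple roots, and let $X(t)$ be the largest root of $P-t$. Fix a small $t>0$. Consider the point of $\mathcal M_m$ given by $P$ with the zero measure, and the point given by $P-t$ with a unit mass at $X(t)$. With $e=m$, their images under $\Lambda_r$ are at distance $O(r^m)$ as $r\downarrow0$.

An order $\gamma>1/m$ would provide points of $\mathcal M_m$ within $o(r^{m+1})$ of the midpoints. Apply $\Lambda_r^{-1}$ and pass to a limit. We obtain a measure on the roots of $P-t/2$ with $\mu_0=1/2$ and $\mu_1=X(t)/2$. This is impossible, because $X(t)>X(t/2)$. □

**Proposition 4.4 (Degree at least four).** *For $m\ge4$, there are $c>0$ and pairs $p\ne q$ in $W_m$, arbitrarily near $z^m$, with*
$$d_{W_m}\big((p+q)/2\big)\ge c\|p-q\|.$$

*Proof.* It suffices to prove this for $\mathcal M_m$. Consider vectors with $s_1=0$ and $s_2=m(m-1)$. Let $X$ be the largest coordinate, and write the others as $-X/(m-1)+e_j$. Then $\sum e_j=0$ and
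$$\sum e_j^2=v(X):=\frac m{m-1}\big((m-1)^2-X^2\big).$$
In particular $X\le m-1$. There are at least three $e_j$, so the minimum of $\sum e_j^3$ under these constraints is $-c_mv(X)^{3/2}$ with $c_m>0$. For $X$ close to $m-1$, the least value of $s_3$ is therefore
$$g(X)=\Big(1-\frac1{(m-1)^2}\Big)X^3-\frac{3Xv(X)}{m-1}-c_mv(X)^{3/2}.$$
As $X\uparrow m-1$, the derivative $g'$ has a positive limit and $g''\to-\infty$. Thus $g$ is increasing and strictly concave on some interval $[X_0,X_1]$ with $X_1=m-1$.

For $i=0,1$, take a vector with largest coordinate $X_i$ and $s_3=g(X_i)$, and put a unit mass at $X_i$. These two points of $\mathcal M_m$ have the same $s_1,s_2,\mu_0$. With $e=2$, their images under $\Lambda_r$ are at a distance comparable to $r^3$.

Suppose that the midpoints were within $o(r^3)$ of $\mathcal M_m$ along a sequence $r\downarrow0$. Applying $\Lambda_r^{-1}$, we would obtain in the limit a point with the same $s_1,s_2,\mu_0$ as before and with
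$$\mu_1=\frac{X_0+X_1}2,\qquad s_3=\frac{g(X_0)+g(X_1)}2<g(\mu_1).$$
Its largest coordinate $X$ satisfies $\mu_1\le X\le X_1$. Hence $s_3\ge g(X)\ge g(\mu_1)$, a contradiction. □

**Proposition 4.5 (Degree at least six).** *For $m\ge6$, there are $c>0$ and points $p_r\ne q_r$ of $W_m$, tending to $z^m$ as $r\downarrow0$, such that $\|p_r-q_r\|=O(r^5)$ and every path joining them in $W_m$ has diameter at least $cr^4$.*

*Proof.* Again we work in $\mathcal M_m$.

*Step 1: A local maximum which is not global.* Let $\bar x=(2,1,0,\dots,0,-1)$, with $m-3\ge3$ zeros. Let $\mathcal V$ be the set of ordered vectors $x$ with $\sigma_4(x)=\sigma_4(\bar x)$. Write a point near $\bar x$ as
$$x=(2+b,\ 1+d,\ u+e_1,\dots,u+e_{m-3},\ -1+a),\qquad\sum e_j=0,$$
and put $E_k=\sum e_j^k$. The equations of $\mathcal V$ involve only $a,b,d,u,E_2,E_3,E_4$. Their Jacobian in $(a,b,d,u)$ at $\bar x$ is a nonzero multiple of the Vandermonde determinant of $-1,2,1,0$. So they determine $(a,b,d,u)$ as an analytic function of $(E_2,E_3,E_4)$.

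For any polynomial $\psi$ of degree at most three, the sum of a primitive of $\psi$ over the coordinates is constant on $\mathcal V$. Since $|E_3|\le E_2^{3/2}$ and $E_4\le E_2^2$, Taylor's formula gives
$$\psi(-1)a+\psi(2)b+\psi(1)d+(m-3)\psi(0)u+\tfrac12\psi'(0)E_2+\tfrac16\psi''(0)E_3=O(E_2^2).$$
The choices $\psi=z^3-z$ and $\psi=z^3-z^2$ yield
$$b=\frac{E_2}{12}+O(E_2^2),\qquad a=\frac{E_2-E_3}6+O(E_2^2).$$

For small $\eta>0$, put $t=1-\eta$ and $\Psi(x)=(x_1-t)(t-x_m)$. On $\mathcal V$ near $\bar x$ we obtain, uniformly in $\eta$,
$$\Psi(x)-\Psi(\bar x)=-\frac\eta4E_2+\frac{1+\eta}6E_3+O(E_2^2).\tag{22}$$
Thus $\bar x$ is a strict local maximizer of $\Psi$ on $\mathcal V$.

Along the curve $(e_j)=\omega(2,0,\dots,0,-1,-1)$, the right side of (22) is
$$-\tfrac32\eta\omega^2+(1+\eta)\omega^3+O(\omega^4).$$
Fix $\eta$ so small that this is positive at $\omega=2\eta$. It is negative for small $\omega>0$. Hence there is $\hat x\in\mathcal V$, $\hat x\ne\bar x$, with $\Psi(\hat x)=\Psi(\bar x)$ and $\hat x_m<t<\hat x_1$.

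*Step 2: Two points of $\mathcal M_m$.* Let $\nu$ be a probability measure with mean $t$ on the coordinates of an ordered vector $x$. Integrating $(x_1-z)(z-x_m)\ge0$ shows that its variance is at most $\Psi(x)$. Equality holds if $\nu$ is carried by $x_1$ and $x_m$.

Equip $\bar x$ and $\hat x$ with these two-point measures. The resulting points of $\mathcal M_m$ have the same
$$s_1,\ s_2,\ s_3,\ s_4,\ \mu_0,\ \mu_1,\ \mu_2.\tag{23}$$
With $e=2$, their images under $\Lambda_r$ are at distance $O(r^5)$.

*Step 3: Paths.* Choose a sphere around $\bar x$, of radius less than $\|\hat x-\bar x\|$, such that $\Psi<\Psi(\bar x)$ at all of its points in $\mathcal V$. Suppose that, along a sequence $r\downarrow0$, the two images were joined by paths of diameter $o(r^4)$. After applying $\Lambda_r^{-1}$, the coordinates (23) vary by $o(1)$ along these paths.

The ordered root vector varies continuously, so it meets the sphere on each path. In the limit we obtain a point $x\in\mathcal V$ of the sphere carrying a probability measure with mean $t$ and variance $\Psi(\bar x)$. Then $\Psi(\bar x)\le\Psi(x)$, a contradiction. □

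## 5. Regularity of the set of stable matrices

*Proof of Theorem 1.4.* If an active eigenvalue is derogatory, Theorem 1.2 shows that $\mathcal S$ is not Clarke regular at $\bar X$. It is therefore not subsmooth there.

Otherwise, by (8) and Lemma 2.1, an analytic change of coordinates identifies $\mathcal S$ near $\bar X$ with
$$W_{m_1}\times\dots\times W_{m_r}\times\mathbb R^N\quad\text{near}\quad(z^{m_1},\dots,z^{m_r},0).$$
We use the midpoint estimates of Lemma 3.1 and their behavior under diffeomorphisms and products.

If $m\le3$, Theorem 4.2 gives the order $1/m$. For $m=2,3$, Proposition 4.3 excludes every larger order. If $m\ge4$, Proposition 4.4 excludes subsmoothness. This proves (a) and (b).

For (c), take the points of Proposition 4.5 in a factor of degree $m$ and keep the other coordinates fixed. A connecting path either leaves the coordinate neighborhood, in which case its diameter is bounded below, or projects to a connecting path in $W_m$. In both cases its diameter is at least a constant times $r^4$, while its endpoints are at distance $O(r^5)$. □

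**Corollary 5.1 (Nearest stable matrix).** *Let $\alpha(\bar X)=0$. Every matrix in some neighborhood of $\bar X$ has a unique nearest point in $\mathcal S$ if and only if all active eigenvalues of $\bar X$ are simple. If they are nonderogatory and $m\in\{2,3\}$, any two nearest points $X,Y$ to a matrix $Z$ near $\bar X$ satisfy*
$$\|X-Y\|\lesssim d_{\mathcal S}(Z)^{m/(m-1)}.$$

*Proof.* In finite dimensions, a closed set is prox-regular at a point exactly when its projection is single-valued near that point [15, Theorem 1.3]. So the first assertion follows from Theorem 1.4. For the second, $Z-X$ is a regular normal at $X$, whence
$$\|Y-X\|^2=2\langle Z-X,Y-X\rangle\lesssim d_{\mathcal S}(Z)\|Y-X\|^{1+1/m}.\qquad\square$$

**Remark 5.2 (Other stability regions).** Let $\Omega\subset\mathbb C$ be closed and contain the spectrum of $\bar X$. Suppose that, near each eigenvalue on its boundary, $\Omega$ is one side of a regular analytic arc. There is then an injective holomorphic function $\phi$ near the spectrum such that $z\in\Omega$ exactly when $\operatorname{Re}\phi(z)\le0$. The map $X\mapsto\phi(X)$ is a local analytic diffeomorphism preserving the sizes of Jordan blocks.

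Theorem 1.4 and Corollary 5.1 therefore hold for $\lambda^{-1}(\Omega^n)$, with the boundary eigenvalues as the active ones. The closed unit disc gives discrete-time stability. Applying $\phi$ to roots shows likewise that the closed symmetrized polydisc fails the Whitney property in every dimension $n\ge6$.

**Remark 5.3 (Cases left open).** By Theorem 1.4 and Lemma 3.1, when the active eigenvalues are nonderogatory, the Whitney property holds for $m\le3$ and fails for $m\ge6$. We have not decided it for $m=4,5$. Also, our matrices are complex. A multiple zero eigenvalue of a real matrix, under real perturbations, leads to a different local model, which is not treated here.
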